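\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\sto}{\mathrel{*\!\!\rightarrow}}
\newcommand{\sfrom}{\mathrel{\leftarrow\!\!*}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\barren}{barren}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Birational and variation independent parametrizations\\ of graphical Markov models}
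\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M\"obius parameters of a discrete acyclic directed mixed graph (ADMG) model give an explicit likelihood, but constrain one another. Marginal log-linear parameters are often variation independent, but give the likelihood only implicitly. We show that this conflict is a property of the models themselves. Call a parametrization birational if the parameters and the cell probabilities are rational functions of each other. If every variable has at least three levels, the positive distributions obeying the global Markov property for an ADMG have a birational, variation independent parametrization if and only if the graph is Markov equivalent to a directed acyclic graph. Three cannot be lowered to two: the bidirected 4-chain has such a parametrization precisely when both end variables are binary. We use the same construction to parametrize a seven-variable binary model for survey data on trust.
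\end{abstract}

\section{Introduction}

A discrete model based on a directed acyclic graph (DAG) can be parametrized by conditional probabilities which have three useful properties:
\begin{itemize}
\item[(P1)] the parameters are rational functions of the cell probabilities;
\item[(P2)] the cell probabilities, and hence the likelihood, are rational functions of the parameters;
\item[(P3)] the parameters are variation independent.
\end{itemize}
The first lets us read the parameters from a table, and the second lets us rebuild the table without solving non-linear equations. The third allows each parameter to be given its own prior or its own link function.

For acyclic directed mixed graphs (ADMGs), which describe the independences that remain when some variables of a DAG are hidden, the standard parametrizations have only some of these properties. The M\"obius parameters of \citet{R09} satisfy (P1) and (P2). \citet{ER13} proposed replacing them with marginal log-linear parameters, which satisfy (P1) after rescaling and exponentiation. They proved that their \emph{ingenuous} parametrization satisfies (P3) exactly when no head of the graph has more than two vertices. They also pointed out the cost, which is the loss of an explicit formula for the joint distribution.

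To see the difficulty, take their running example, the graph $\G_1$ with edges
\[
1\rightarrow2\rightarrow4,\qquad 2\leftrightarrow3\leftrightarrow4 .
\]
It represents $X_1\indep X_3$ and $X_1\indep X_4\mid X_2$. For binary variables, the M\"obius parameters include a cell probability from each of several $2\times2$ tables, and the range of each depends on the margins of its table. Using odds ratios instead removes this dependence, but then each table must be recovered from a quadratic equation. One might hope that a better measure of association, or some entirely different set of parameters, would give (P1)--(P3) together. We will see that none does.

\subsection{Summary of Results}

Our main result, Theorem \ref{thm:main}, concerns variables with at least three levels each. It states that an ADMG model has a parametrization satisfying (P1)--(P3) if and only if its graph is Markov equivalent to a DAG. The parameters need not be log-linear, attached to margins, or related to the graph in any way. Since (P3) is unaffected by transforming each coordinate invertibly, the result also covers logarithms, logits and other links applied to such parameters.

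The number of levels matters. Theorem \ref{thm:binary} shows that $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, which is not equivalent to a DAG, admits (P1)--(P3) if and only if $X_1$ and $X_4$ are both binary. In contrast, $\G_1$ and the bidirected 4-cycle fail even for binary variables. We do not classify all graphs in the binary case.

The method is to let some probabilities tend to zero. We show that (P1)--(P3) pass to suitable `faces' of a model obtained in this way, and we exhibit three small regions, of dimensions five, three and three, which cannot have these properties. Under the hypothesis of the main theorem, every graph not equivalent to a DAG produces one of these regions as a face.

Section \ref{sec:admg} reviews ADMGs and their M\"obius parameters, and Section \ref{sec:birat} introduces faces and the three regions. The main theorem is in Section \ref{sec:main}, together with a discussion of earlier work. Section \ref{sec:binary} treats binary variables. The longer arguments are collected in Section \ref{sec:proofs}.

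\section{Acyclic Directed Mixed Graphs}\label{sec:admg}

Let $\G$ be an ADMG with vertex set $V$: it has directed and bidirected edges, and no directed cycle. Each $X_v$ takes values in $\X_v=\{0,\dots,|\X_v|-1\}$, where $|\X_v|\ge2$, and $\X=\times_v\X_v$. The \emph{model} of $\G$ is the set of strictly positive distributions on $\X$ under which every m-separation in $\G$ is a conditional independence. This global Markov property is equivalent to the ordered local Markov property \citep{R03}. Graphs with the same m-separations are \emph{Markov equivalent}.

We write $\G_U$ for an induced subgraph, and $\pa$ and $\an$ for parents and ancestors; a vertex is its own ancestor. A set $U$ is \emph{ancestral} if $U=\an(U)$, and $\barren(U)$ consists of the vertices of $U$ with no proper descendant in $U$. We call $U$ \emph{connected} if $\G_U$ is connected when edge types are ignored, and \emph{bidirected-connected} if its bidirected edges suffice. The maximal bidirected-connected sets are the \emph{districts}.

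\subsection{Heads, Effects and Partitions}

A \emph{head} is a set $H=\barren(P)$, where $P$ is non-empty and bidirected-connected. Let $D(H)$ be the district of $\G_{\an(H)}$ containing $H$, and put
\[
\cl(H)=D(H)\cup\pa(D(H)),\qquad \tail(H)=\cl(H)\setminus H.
\]
We abbreviate the tail to $T$. An \emph{effect} is a set $Z$ with $H\subseteq Z\subseteq\cl(H)$ for some head $H$, which must then be $\barren(Z)$. These are the effects of the ingenuous parametrization. Equivalently, a non-empty set $Z$ is an effect when
\begin{equation}\label{eq:effect}
Z\subseteq P\cup\pa(P)\quad\text{for some bidirected-connected }P\subseteq\an(Z).
\end{equation}
In particular, an effect of an induced subgraph is an effect of $\G$.

An ADMG is a \emph{maximal ancestral graph} (MAG) if no bidirected edge joins a vertex to one of its ancestors, and every non-adjacent pair can be m-separated. Every ADMG is Markov equivalent to a MAG \citep{RS02}, and induced subgraphs of MAGs are MAGs. We use three facts from \citet[Theorem 3.2 and Proposition 3.4]{HE20}. Two MAGs are Markov equivalent if and only if they have the same effects. A pair of vertices in a MAG is an effect if and only if it is adjacent. A triple with exactly two adjacencies is an effect if and only if its middle vertex is a collider.

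Order the heads by putting $H\preceq H'$ if $H\subseteq\an(H')$. A set $C\subseteq V$ is partitioned into heads by repeatedly removing a head which is maximal among those contained in what remains. The resulting partition $[C]$ does not depend on the choices made, and
\begin{equation}\label{eq:remove}
[C]=\{H\}\cup[C\setminus H]\qquad\text{for every }H\in[C];
\end{equation}
see \citet[Proposition 3.5 and Lemma 4.9]{ER14}. We will need to know how this partition responds to changes in $C$.

\begin{lemma}\label{lem:part}
Let $H\in[C]$ and $D=D(H)$.
\begin{itemize}
\item[(i)] If $C'\setminus D=C\setminus D$, then $[C']=[C'\cap D]\cup[C\setminus D]$.
\item[(ii)] Every head $K\subseteq D$ has $\cl(K)\subseteq\cl(H)$.
\item[(iii)] For $H'\in[C]$, the sets $D$ and $D(H')$ are nested or disjoint.
\item[(iv)] If $v\in H\cap\barren(C)$, then $H$ is maximal in $C$, and $K\preceq H$ for every head $K$ with $v\in K\subseteq C$.
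\end{itemize}
\end{lemma}

This is proved in Section \ref{pf:part}.

\subsection{M\"obius Parameters}

The M\"obius parameters are
\[
q_H(y_H\mid x_T)=P(X_H=y_H\mid X_T=x_T),
\]
where $H$ is a head and $y_H$ has no zero entry. Filling out $(y_H,x_T)$ with zeros, we may index them by the cells of $\X$ whose support is an effect. Let $d$ be their number.

For a cell $x$ with support $O=\{v:x_v\ne0\}$, and for $U\subseteq V$, define the polynomial
\begin{equation}\label{eq:F}
F_U(x)=\sum_{O\cap U\subseteq C\subseteq U}(-1)^{|C\setminus O|}\sum_{y_C}\ \prod_{H\in[C]}q_H(y_H\mid x_T).
\end{equation}
Here $y_C$ has no zero entry and agrees with $x$ on $O\cap C$. We call the product the \emph{term} indexed by $(C,y)$, and write $\mu(x)$ for the term of $F_V(x)$ with $C=O$.

\begin{proposition}\label{prop:mob}
The M\"obius parameters map the model bijectively onto
\[
\cR(\G,\X)=\{q\in\R^d: F_V(x)>0\text{ for all }x\in\X\}.
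\]
For ancestral $U$ we have $P(X_U=x_U)=F_U(x)=\prod_D F_D(x)$, where $D$ runs over the districts of $\G_U$.
\end{proposition}

This parametrization is due to \citet{R09} and \citet{ER14}. The latter give details for binary variables, so we include a proof for general state spaces in Section \ref{pf:mob}.

\section{Birational Parametrizations}\label{sec:birat}

\begin{definition}
A \emph{birational parametrization} of the model is a vector $u=(u_1,\dots,u_d)$ of real rational functions of the cell probabilities, with denominators not vanishing on the model, such that the cell probabilities are in turn rational functions of $u$. It is \emph{variation independent} if its range is the product of the ranges of the $u_j$.
\end{definition}

For our negative results, the inverse formula need only hold generically. We therefore work throughout up to algebraic hypersurfaces. A system of \emph{coordinates} on $\R^d$ is a list of $d$ rational functions which generate the field of all real rational functions. A \emph{region} is a set $\{f_1>0,\dots,f_N>0\}$, where the $f_i$ are non-zero rational functions. We identify regions which agree outside a hypersurface, and we may express a region in any coordinates.

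\begin{definition}
A region is a \emph{box} if it equals $\{u_1>0,\dots,u_r>0\}$ for some coordinates $u_1,\dots,u_d$ and some $r\le d$.
\end{definition}

\begin{lemma}\label{lem:box}
If the model has a birational, variation independent parametrization, then $\cR(\G,\X)$ is a box.
\end{lemma}

\begin{proof}
The model is connected. Indeed, by the ordered local Markov property we may move the conditional distribution of a childless vertex linearly to the uniform distribution, and then repeat this in the rest of the graph. Hence each $u_j$ ranges over an interval. After a fractional linear transformation, its interior is $(0,\infty)$ or $\R$.

As a function of $q$, the map $u$ is regular and injective outside some hypersurface. The points of the model on that hypersurface have an image of dimension less than $d$. So for $q$ outside a larger hypersurface, $u(q)$ lies in the range of the parametrization only if $q$ itself lies in $\cR(\G,\X)$.
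\end{proof}

\subsection{Corners and Faces}

Fix coordinates $t_1,\dots,t_d$ and weights $w\in\R^d$. For a non-zero polynomial, let $\nu_w$ be the least weight $k\cdot w$ of a monomial $t^k$ occurring in it. Setting $\nu_w(f/g)=\nu_w(f)-\nu_w(g)$ extends this to a valuation on rational functions. Its value at any fixed function is continuous in $w$.

Suppose the entries of $w$ are linearly independent over $\mathbb Q$. Then every non-zero $f$ has a unique \emph{leading monomial} $ct^k$, with $k\in\mathbb Z^d$ and $k\cdot w=\nu_w(f)$. For $\sigma\in\{\pm1\}^d$ and small $\epsilon>0$, the sign of $f$ at the point
\begin{equation}\label{eq:curve}
t=(\sigma_1\epsilon^{w_1},\dots,\sigma_d\epsilon^{w_d})
\end{equation}
is that of $c\sigma^k$.

\begin{definition}
Such a pair $(t,w)$ is a \emph{corner} of a region if $\sigma=(1,\dots,1)$ is the one and only sign vector for which \eqref{eq:curve} lies in the region for all small $\epsilon>0$.
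\end{definition}

\begin{lemma}\label{lem:corner}
If the box $\{u_1>0,\dots,u_r>0\}$ has a corner $(t,w)$, then $r=d$ and the leading exponents of $u_1,\dots,u_d$ are linearly independent. Consequently, for every non-zero polynomial in $u$,
\begin{equation}\label{eq:monomial}
\nu_w\Big(\sum_k c_ku^k\Big)=\min_{c_k\ne0}\ \sum_j k_j\,\nu_w(u_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_j$ be the leading exponent of $u_j$. If $\ell_1,\dots,\ell_r$ did not span $(\mathbb Z/2)^d$, some $\sigma\neq(1,\dots,1)$ would satisfy $\sigma^{\ell_j}=1$ for all $j\le r$. This would put a second curve \eqref{eq:curve} in the box. So $r=d$, and the matrix of exponents has odd determinant. Distinct monomials in $u$ therefore have distinct weights, which gives \eqref{eq:monomial}.
\end{proof}

\begin{definition}
Let $\cR=\{f_1>0,\dots,f_N>0\}$, and let $(t,z)$ be coordinates whose first entry $t$ is positive on $\cR$. Let $\bar f_i(z)$ be the first non-zero coefficient of the Laurent expansion of $f_i$ in $t$. The \emph{facet} of $\cR$ at $t=0$ is $\{\bar f_1>0,\dots,\bar f_N>0\}$.

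A \emph{face} of $\cR$ is a region obtained from $\cR\times(0,\infty)^k$, for some $k\ge0$, by finitely many changes of coordinates and passages to a facet.
\end{definition}

A generic $z$ lies in the facet precisely when $(t,z)\in\cR$ for all small $t>0$. Thus the facet does not depend on the inequalities used to describe $\cR$. A face of a face is a face, because taking facets commutes with multiplying by a half-line.

\begin{example}\label{ex:faces}
The relative interior of a non-empty face of a polyhedron is a face of its interior in our sense. In particular, from a product of regions we may discard any factor which is an open polytope or a half-line.

For a second example, assign integer weights $w_i$ to coordinates $z_i$. Substitute $z_i=t^{w_i}z_i'$ in $\cR\times\{t>0\}$, and take the facet at $t=0$. Each defining polynomial is replaced by its \emph{initial form}, the sum of its terms of least weight. We call this face the \emph{initial region} for these weights.
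\end{example}

\begin{lemma}\label{lem:face}
If a facet of $\cR$ has a corner, then so does $\cR$. If a face of a box has a corner, then that face is a box.
\end{lemma}

See Section \ref{pf:face} for the proof. A single point has a corner trivially, so every open polytope has one.

\subsection{Three Regions which are not Boxes}

The first region is the polytope of three $2\times2$ probability tables with the same margins:
\[
\Theta=\big\{(\alpha,\beta,\gamma_0,\gamma_1,\gamma_2):\ \max(0,\alpha+\beta-1)<\gamma_k<\min(\alpha,\beta),\ k=0,1,2\big\}.
\]
The other two are three-dimensional:
\begin{align*}
\Sigma_1&=\{(m,n,m',n')\in(-1,1)^4:\ mn=m'n'\},\\
\Sigma_2&=\{(m,n,r)\in(-1,1)^2\times(0,1):\ r(1+mn)<1\}.
\end{align*}
Any three of $m,n,m',n'$ serve as coordinates for $\Sigma_1$.

\begin{proposition}\label{prop:three}
Each of $\Theta$, $\Sigma_1$ and $\Sigma_2$ has a corner, and none of them is a box.
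\end{proposition}

The obstruction for $\Theta$ is a differential form with too few poles. For $\Sigma_1$ and $\Sigma_2$ it is that the complete bipartite graph $K_{3,3}$ is not planar. Details are in Section \ref{pf:three}. By Lemmas \ref{lem:box} and \ref{lem:face}, a model with one of these three faces has no birational, variation independent parametrization.

\section{Variation Independence in ADMG Models}\label{sec:main}

We now look for these faces in $\cR(\G,\X)$. Call a MAG \emph{tight} if all its effects are connected. DAGs and bidirected graphs are tight. The graph $\G_1$ is not, because $\{1,3,4\}$ is an effect.

\begin{proposition}\label{prop:loose}
If the MAG $\G$ is not tight and every variable has at least three levels, then $\Theta$ is a face of $\cR(\G,\X)$.
\end{proposition}

For tight graphs we can pass to a subgraph and reduce the state space.

\begin{proposition}\label{prop:restrict}
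Let $\G$ be a tight MAG, and let $W\subseteq V$ be such that every effect of $\G$ contained in $W$ is an effect of $\G_W$. For $v\in W$ let $\{0,1\}\subseteq\Y_v\subseteq\X_v$. Then $\cR(\G_W,\Y)$ is a face of $\cR(\G,\X)$.
\end{proposition}

These two results are proved in Sections \ref{pf:loose} and \ref{pf:restrict}. The subgraphs we need are those induced by a path
\begin{equation}\label{eq:path}
1\sto2\leftrightarrow3\sfrom4,\qquad\text{with $1,3$ non-adjacent and $2,4$ non-adjacent},
\end{equation}
where $\sto$ stands for either $\rightarrow$ or $\leftrightarrow$.

\begin{lemma}\label{lem:dag}
A tight MAG with no path of the form \eqref{eq:path} is Markov equivalent to a DAG.
\end{lemma}

\begin{proof}
Let $D$ be a district of $\G$, and $H=\barren(D)$. For $h\in H$, let $N(h)$ consist of $h$ and its neighbours in $\cl(H)$. The edges joining these neighbours to $h$ all have an arrowhead at $h$. So if $h,h'\in H$ are adjacent, $N(h)$ and $N(h')$ must be nested, since otherwise we obtain \eqref{eq:path}.

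Choose $h_D\in H$ with $N(h_D)$ maximal. Then $N(h')\subseteq N(h_D)$ for every $h'\in H\cap N(h_D)$. By tightness, $H$ is connected and every vertex of its tail has a neighbour in $H$. It follows that $N(h_D)=\cl(H)$.

If $h_D$ has a child, then the child lies in another district $D'$. Hence $h_D\in N(h_{D'})$, which forces $h_D\rightarrow h_{D'}$. By acyclicity, some $h=h_D$ is childless. Every effect containing $h$ lies within $\cl(H)=N(h)$. Conversely, by \eqref{eq:effect}, every subset of $N(h)$ containing $h$ is an effect. The remaining effects are those of $\G_{V\setminus\{h\}}$, and by induction they are the effects of a DAG. Adding $h$ to that DAG, with parents $N(h)\setminus\{h\}$, gives a DAG with the same effects as $\G$.
\end{proof}

Suppose now that a tight MAG does contain \eqref{eq:path}, and put $W=\{1,2,3,4\}$. A connected subset of $W$ is a vertex, an edge, a triple with two adjacencies, or $W$ itself. In the first three cases, being an effect means the same in $\G$ as in $\G_W$, and $W$ is an effect of $\G_W$ by \eqref{eq:effect}. So Proposition \ref{prop:restrict} applies.

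Up to reversal of the path, the model of $\G_W$ is one of the following:
\begin{itemize}
\item[(A)] $X_2\indep X_4\mid X_1$ and $X_1\indep X_3\mid X_4$, with or without $X_1\indep X_4$;
\item[(B)] $X_2\indep X_4\mid X_1$ and $X_1\indep X_3$;
\item[(C)] $X_2\indep X_4$ and $X_1\indep X_3$.
\end{itemize}
Indeed, if 1 and 4 are non-adjacent we have (A) with $X_1\indep X_4$. Otherwise $\G_W$ is a 4-cycle, and each non-adjacent pair is separated by exactly the non-colliders between them. This gives (A), (B) or (C) according as none, one or both of 1 and 4 are colliders on the cycle.

\begin{lemma}\label{lem:four}
Model (A) has $\Theta$ as a face when $X_1$ is ternary and the other variables are binary. For binary variables, model (B) has $\Sigma_1$ as a face, while model (C) and the model of $\G_1$ each have $\Sigma_2$ as a face.
\end{lemma}

The calculations are in Section \ref{pf:four}. We can now assemble the main theorem.

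\begin{theorem}\label{thm:main}
Let $\G$ be an ADMG, and suppose that $|\X_v|\ge3$ for every $v$. The model of $\G$ has a birational, variation independent parametrization if and only if $\G$ is Markov equivalent to a DAG.
\end{theorem}

\begin{proof}
For a DAG, use the probabilities $P(X_v=i\mid X_v\ge i,\ X_{\pa(v)}=x_{\pa(v)})$ with $0\le i\le|\X_v|-2$. They range over an open cube, and the cell probabilities are polynomials in them.

Conversely, suppose that $\G$ is not equivalent to a DAG. We may assume that it is a MAG. If it is not tight, then $\Theta$ is a face of $\cR(\G,\X)$ by Proposition \ref{prop:loose}. If it is tight, then it contains \eqref{eq:path} by Lemma \ref{lem:dag}, so Proposition \ref{prop:restrict} and Lemma \ref{lem:four} give one of $\Theta$, $\Sigma_1$ and $\Sigma_2$ as a face. In either case, Proposition \ref{prop:three} and Lemma \ref{lem:face} show that $\cR(\G,\X)$ is not a box. The result follows from Lemma \ref{lem:box}.
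\end{proof}

\subsection{Relationship to Prior Work}

\citet{BR02} decide variation independence for complete hierarchical marginal log-linear parameters, and \citet{ER13} do so for the ingenuous parameters. Other log-linear choices are studied by \citet{LMB09} for bidirected graphs, and by \citet{SERR13} for nested Markov models. Those results concern specified families of parameters. Theorem \ref{thm:main} ranges over all birational parametrizations, and applies even to graphs whose ingenuous parameters are variation independent. It does not rule out variation independent parametrizations which lack (P1) or (P2).

The closest graphical result is that of \citet{E23}. He shows that a discrete hidden variable model is a DAG model precisely when it imposes no non-trivial inequalities. The paths \eqref{eq:path}, the subgraphs they induce and the graph $\G_1$ all appear in his proof. The property studied there is different: the 4-chain with binary ends gives rise to a Bell inequality, yet we shall see that it satisfies (P1)--(P3). Birational parametrizations are used by \citet{BS24} to derive the constraints of a model, and \citet{DMS21} characterize the discrete models whose maximum likelihood estimator is rational.

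Two of our tools are borrowed from geometry. The sign count in Lemma \ref{lem:corner} is a concrete case of the Baer--Krull theorem, which is used in a similar way to bound the number of inequalities needed to describe a set \citep{ABR96}. The argument for $\Theta$ adapts the classical use of adjoint forms to obstruct Cremona equivalence; see \citet{MP12}.

\section{Models with Binary Variables}\label{sec:binary}

Part (i) of the next theorem shows that the hypothesis on the state space in Theorem \ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:binary}
\begin{itemize}
\item[(i)] The model of $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ has a birational, variation independent parametrization if and only if $|\X_1|=|\X_4|=2$.
\item[(ii)] The model of a bidirected graph with an induced 4-cycle has no such parametrization, whatever the state space.
\item[(iii)] The binary model of $\G_1$ has no such parametrization.
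\end{itemize}
\end{theorem}

\begin{proof}
Bidirected graphs are tight. So Proposition \ref{prop:restrict} and Lemma \ref{lem:four} give the face $\Theta$ in (i) if either end has three or more levels, and the face $\Sigma_2$ in (ii). Lemma \ref{lem:four} also gives $\Sigma_2$ in (iii). This proves the negative statements.

Now let $X_1$ and $X_4$ be binary in (i). The model requires that $X_1\indep X_4$, and that the table of $(X_2,X_3)$ given $(X_1,X_4)=(s,t)$ has a first margin $\alpha_s$ not depending on $t$, and a second margin $\beta_t$ not depending on $s$. Define stochastic matrices by
\begin{align*}
K_1&=p(x_3\mid x_2,\,X_1=0,X_4=0), & K_2&=p(x_2\mid x_3,\,X_1=1,X_4=0),\\
K_3&=p(x_3\mid x_2,\,X_1=1,X_4=1), & K_4&=p(x_2\mid x_3,\,X_1=0,X_4=1).
\end{align*}
Writing the margins as row vectors, we have
\begin{equation}\label{eq:cycle}
\beta_0=\alpha_0K_1,\qquad \alpha_1=\beta_0K_2,\qquad \beta_1=\alpha_1K_3,\qquad \alpha_0=\beta_1K_4 .
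\end{equation}
Conversely, let $K_1,\dots,K_4$ be arbitrary positive stochastic matrices of these sizes. Then \eqref{eq:cycle} has exactly one solution in probability vectors, with $\alpha_0$ the stationary distribution of $K_1K_2K_3K_4$. This solution is positive, and it is rational by Cramer's rule. Combining each $K_i$ with the margin on which it conditions gives four tables with the required margins. We may therefore take as parameters $P(X_1=1)$, $P(X_4=1)$, and the continuation probabilities of the rows of the $K_i$, as we did for a DAG.
\end{proof}

The construction uses the familiar correspondence between Markov chains and their stationary flows. Stationary distributions are used in a similar way to combine freely chosen conditional distributions in \citet{H00}.

\begin{example}
Suppose all four variables are binary. Let $k_i$ and $k_i+\delta_i$ be the probabilities of the outcome 1 in rows 0 and 1 of $K_i$. Then
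\[
P(X_2=1\mid X_1=0)=\frac{k_4+\delta_4k_3+\delta_4\delta_3k_2+\delta_4\delta_3\delta_2k_1}{1-\delta_1\delta_2\delta_3\delta_4},
\]
and the model is parametrized by ten probabilities ranging freely over $(0,1)^{10}$.
\end{example}

\subsection{Example: Trust Data}

\citet{DR08} select a bidirected graph for seven binary items from the US General Social Survey, and \citet{ER13} reanalyse it. The graph is connected, so it has a head of size seven and its ingenuous parameters are variation dependent.

Write $X_1,\dots,X_4$ for MemUn, MemCh, ConClerg and ConLegis, and let $Z$ be the pair (Trust, Helpful). The last item, ConBus, is adjacent to all the others. The model is defined by
\[
X_1\indep(Z,X_3,X_4),\qquad X_4\indep(Z,X_1,X_2).
\]
Equivalently, $Z$, $X_1$ and $X_4$ are mutually independent, and the 4-chain model holds given each value of $Z$. We need five probabilities for the distribution of $(Z,X_1,X_4)$. We need eight for $K_1,\dots,K_4$ at each of the four values of $Z$, and 64 for ConBus given the rest. These 101 conditional probabilities form a birational, variation independent parametrization of the model.

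\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:part}}\label{pf:part}

Part (ii) holds because $\an(K)\subseteq\an(H)$, so that $D(K)\subseteq D$. For (iv), take a head $K'\succeq K$ which is maximal in $C$. Since $v\in\an(K')$ and $v$ is barren in $C$, we have $v\in K'$. As $K'\in[C]$, it follows that $K'=H$.

If $K$ is any head for which $D(K)$ meets $D$, then $K^*=\barren(D(K)\cup D)$ is a head, and
\[
K\preceq K^*,\qquad H\preceq K^*,\qquad K^*\subseteq(K\setminus D)\cup H .
\]
Let $H_1,\dots,H_m$ be the heads removed from $C$ before $H_{m+1}=H$, and let $C_i$ be the set remaining just before $H_i$ is removed.

Suppose that $K\subseteq C_{m+1}\cup D$ and that $D(K)$ meets $D$. Then $K^*\subseteq C_{m+1}$, so $K^*=H$ by maximality, and $D(K)\subseteq D$. This proves (iii), on taking $H$ to be the earlier of the two heads.

Next let $i\le m$. If $H_i$ met $D$, maximality would give $H_i=H_i^*\subseteq(H_i\setminus D)\cup H$. This is impossible since $H_i\cap H=\emptyset$. Moreover $H_i$ is maximal in $C_i\cup D$, because a strictly larger head $K$ would have to meet $D$, and then $K^*\subseteq C_i$ would be strictly larger too.

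We may therefore begin the partition of $C'$ by removing $H_1,\dots,H_m$. What remains lies in $C_{m+1}\cup D$. So every head in $[C']$ is inside $D$ or disjoint from it, and (i) follows from \eqref{eq:remove}. \qed

\subsection{Proof of Proposition \ref{prop:mob}}\label{pf:mob}

For ancestral $U$, the following hold identically in $q$.
\begin{itemize}
\item[(a)] If $v\in\barren(U)$ then $\sum_{x_v}F_U=F_{U\setminus\{v\}}$. Indeed $v$ is in none of the tails, so the terms with $v\in C$ cancel.
\item[(b)] $F_U=\prod_DF_D$, by \eqref{eq:remove}, since each head in $U$ lies in one district $D$ of $\G_U$. The factor $F_D$ depends on $x$ only through $D\cup\pa(D)$.
\item[(c)] If $U=\an(H)$ for a head $H$, and $x_H$ has no zero entry, then $F_U=q_H(x_H\mid x_T)F_{U\setminus H}$. Indeed $H$ belongs to every partition in the sum.
\end{itemize}
Suppose that $F_V>0$. By (a) it is a distribution with ancestral margins $F_U$. By (b) it obeys the ordered local Markov property, and by (c) its M\"obius parameters are $q$.

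Conversely, let $p$ be in the model, with parameters $q$, and fix a topological order. For a district $D$ of $\G_U$, let $Q_D$ be the product over $v\in D$ of the conditional probability of $x_v$ given its predecessors in $U$. Then $p_U=\prod_DQ_D$. By the ordered local Markov property, $Q_D$ does not depend on $U$ and involves only $D\cup\pa(D)$.

Every such district has the form $D(H)$, so it is enough to prove $F_{D(H)}=Q_{D(H)}$. We use induction on the size of $U=\an(H)$. The induction hypothesis covers the other districts of $\G_U$, and gives $F_{U'}=p_{U'}$ for ancestral $U'\subsetneq U$. Only the factor $Q_{D(H)}$ of $p_U$ involves $x_H$, so $p(x_H\mid x_{U\setminus H})=p(x_H\mid x_T)$. Thus (c) gives $F_U=p_U$ when $x_H$ has no zeros, and (a) extends this to all $x_H$. Cancelling the other districts completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:face}}\label{pf:face}

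Let $\bar\cR$ be the facet of $\cR$ at $t=0$, and change its coordinates so that $(z,w)$ is a corner. Include $t$ among the functions $f_i$ defining $\cR$. Give $t$ a large weight $w_0$, rationally independent of $w$. The leading monomial of each $f_i$ is then a power of $t$ times that of $\bar f_i$. Hence $((t,z),(w_0,w))$ is a corner of $\cR$.

Now suppose also that $\cR$ is a box, with coordinates $u_j=t^{k_j}\bar u_j(z)+\cdots$, and take $w_0$ large enough for these functions too. By Lemma \ref{lem:corner}, $\cR=\{u_1>0,\dots,u_d>0\}$ and the leading exponents are independent. An invertible monomial transformation of $u$ preserves this description, so we may assume that $k_1>0$ and $k_2=\dots=k_d=0$. Then $\bar u_2,\dots,\bar u_d$ have independent leading exponents, and so are algebraically independent.

It follows that the expansion of a polynomial $\sum_iu_1^iP_i(u_2,\dots,u_d)$ begins with
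\[
t^{ik_1}\,\bar u_1^{\,i}\,P_i(\bar u_2,\dots,\bar u_d),
\]
where $i$ is the least index with $P_i\ne0$. Write $t$ and each entry of $z$ as a ratio of such polynomials. We find that $k_1=1$, and that $z$ is a rational function of $\bar u_2,\dots,\bar u_d$. These functions are therefore coordinates.

A generic $z$ lies in $\bar\cR$ exactly when $\bar u_1,\dots,\bar u_d$ are all positive. If a generic $z$ had $\bar u_2,\dots,\bar u_d>0$ but $\bar u_1<0$, then $(t,z)$ would lie in $\cR$ for small negative $t$, which is impossible. So $\bar\cR=\{\bar u_2>0,\dots,\bar u_d>0\}$ is a box.

Finally, the product of a box with half-lines is a box. If a sequence of facets ends in a region with a corner, then every member of the sequence has a corner, and we may apply the argument above at each step. \qed

\subsection{Proof of Proposition \ref{prop:three}}\label{pf:three}

We begin with $\Theta$. Put $(\zeta_1,\dots,\zeta_4)=(0,\alpha+\beta-1,\alpha,\beta)$, and consider
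\[
\eta=\frac{(d\alpha\wedge d\beta\wedge d\gamma_0\wedge d\gamma_1\wedge d\gamma_2)^{\otimes2}}{\prod_{i=1}^4\prod_{k=0}^2(\zeta_i-\gamma_k)} .
\]
By a \emph{divisor} we mean a prime divisor on any smooth complex variety birational to $\mathbb C^5$. Two divisors are identified if they give the same valuation, and the order of $\eta$ depends only on this valuation.

\begin{lemma}\label{lem:eta}
The form $\eta$ has poles along exactly sixteen divisors, and all these poles are simple. They are the twelve hyperplanes $\zeta_i=\gamma_k$, and the blow-ups of the four points with $\alpha,\beta\in\{0,1\}$ and $\gamma_0=\gamma_1=\gamma_2=\alpha\beta$.
\end{lemma}

\begin{proof}
On $\mathbb P^5$ the form has simple poles on the twelve hyperplanes and no other poles or zeros, since its order at infinity is $-2\cdot6+12=0$.

After homogenization, the differences of the seven quantities $\zeta_i,\gamma_k$ span all linear forms, so they define the braid arrangement. For a set $I$ of these quantities with $2\le|I|\le6$, let $L_I$ be the subspace on which they coincide; it has codimension $|I|-1$. Blow up the strict transforms of the $L_I$ in increasing order of dimension. The result is a smooth projective variety $Y$, on which the corresponding divisors $E_I$ have simple normal crossings \citep{DP95}.

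If $I$ contains $i$ of the $\zeta$'s and $j$ of the $\gamma$'s, the order of $\eta$ along $E_I$ is
\[
2(i+j-2)-ij=-(i-2)(j-2).
\]
Here $i\le4$, $j\le3$ and $2\le i+j\le6$. The order is negative only for $(i,j)=(1,1)$ or $(3,3)$, where it is $-1$. These give the sixteen listed divisors.

Any divisor not on $Y$ has a centre in $Y$ of some codimension $c\ge2$. Let $\nu$ be its valuation. We use the standard discrepancy estimate \citep[\S2.3]{KM98}. At a general point of the centre, choose local coordinates $y_1,\dots,y_5$ so that the centre is $y_1=\dots=y_c=0$, and the poles containing it are $y_1=0,\dots,y_s=0$, with $s\le c$. The logarithmic form $dy_1\wedge\dots\wedge dy_5/(y_1\cdots y_c)$ has order at least $-1$ along the divisor. So the order of $\eta$ is at least
\[
2\Big(\sum_{i\le c}\nu(y_i)-1\Big)-\sum_{i\le s}\nu(y_i)\ \ge\ c-2\ \ge\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three} for $\Theta$]
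As a polytope, $\Theta$ has a corner. Suppose it is a box with coordinates $u$.

Each of the sixteen divisors is $t=0$ in some coordinates $(t,z)$ for which $t>0$ on $\Theta$ and the facet is non-empty. This is clear for the twelve hyperplanes. The four points are vertices of $\Theta$. At a vertex, take affine coordinates centred there, one of which, $t$, defines a facet, and let $z$ consist of the other four divided by $t$.

If every $u_j$ had order zero along such a divisor, then for generic $z$ in the facet the point $(t,z)$ would stay in the box for small $t<0$. Hence some $u_j$ has non-zero order along each of the sixteen divisors.

Now write
\[
\eta=f(u)\Big(\frac{du_1}{u_1}\wedge\dots\wedge\frac{du_5}{u_5}\Big)^{\otimes2}.
\]
Every $u_j$ has order zero along every prime divisor of the torus $\{u\in(\mathbb C^*)^5\}$. So none of these is a pole of $\eta$, and $f$ is a Laurent polynomial. Since $\eta$ has at most a simple pole along $u_1=0$, every exponent of $u_1$ in $f$ is at least $1$. The same reasoning at $u_1=\infty$ shows that every exponent is at most $-1$. Thus $f=0$, which is a contradiction.
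\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three} for $\Sigma_1$ and $\Sigma_2$]
From the functions defining each region, select two groups of three:
\begin{center}
\begin{tabular}{c|l|l}
 & first group & second group\\ \hline
$\Sigma_1$ & $1-m,\quad 1+m,\quad 1-n$ & $1-m',\quad 1+m',\quad 1-n'$\\
$\Sigma_2$ & $r,\quad 1-r,\quad 1-r(1+mn)$ & $1-m,\quad 1+m,\quad 1-n$
\end{tabular}
\end{center}
Take $f$ from the first group and $g$ from the second. Let $z$ be whichever of $m,n$ is absent from $f$ in the case of $\Sigma_1$, or from $g$ in the case of $\Sigma_2$. Then $(f,g,z)$ are coordinates.

All the other defining functions of the region are regular and non-zero at a generic point of the line $f=g=0$. On this line they are simultaneously positive precisely on an interval. The interval is $(-1,1)$, except for the last two choices of $f$ for $\Sigma_2$, where it is $(-1,0)$ or $(0,1)$. Translate $z$ so that the left endpoint is 0.

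Give $(f,g,z)$ positive, rationally independent weights $(a,b,c)$, with $c$ sufficiently small relative to $a$ and $b$. The leading monomials of the other defining functions are then those of their restrictions to the line. So the curve \eqref{eq:curve} lies in the region exactly when all three signs are positive, and we have a corner.

Suppose the region is a box with coordinates $u$. By Lemma \ref{lem:corner}, equation \eqref{eq:monomial} holds for all these weights. By continuity it also holds for the weights $(s,1-s,0)$, where $0\le s\le1$. Denote the corresponding valuation by $\nu_{f,g,s}$.

At $s=1$ this is the order of vanishing along the irreducible surface $f=0$, and does not depend on $g$. At $s=0$ it likewise depends only on $g$. The nine families therefore join up along the edges of $K_{3,3}$. The valuation $\nu_{f,g,s}$ takes the value $s$ at $f$, the value $1-s$ at $g$, and zero at the other four selected functions. So distinct points of $K_{3,3}$ give non-zero valuations which are not proportional.

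By \eqref{eq:monomial}, each of these valuations $\nu$ is determined by the vector $\nu(u)=(\nu(u_1),\nu(u_2),\nu(u_3))$, and positively proportional vectors give proportional valuations. Hence $\nu\mapsto\nu(u)/\|\nu(u)\|$ is a continuous injection of $K_{3,3}$ into the 2-sphere. No such injection exists.
\end{proof}

\subsection{Proof of Proposition \ref{prop:loose}}\label{pf:loose}

We first find a variable which may alter the association between two others while leaving their margins unchanged.

\begin{lemma}\label{lem:abc}
If the MAG $\G$ is not tight, then there are a set $Z$ and distinct vertices $a,b,c\in Z$ such that:
\begin{itemize}
\item[(i)] $Z$ and $Z\setminus\{c\}$ are effects, and $a,b\in\barren(Z)$;
\item[(ii)] $c\notin\cl(H_a)\cup\cl(H_b)$, where $H_a$ is the head of $[Z\setminus\{b\}]$ containing $a$, and $H_b$ is the head of $[Z\setminus\{a\}]$ containing $b$.
\end{itemize}
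\end{lemma}

\begin{proof}
Choose a disconnected effect whose set of ancestors is minimal, and let $H$ be its head. In each case below, it is enough by symmetry to check (ii) for $H_a$.

Suppose first that $H$ is connected. Then some $c\in\tail(H)$ has no neighbour in $H$. Since effects of size two are adjacent pairs, $|H|\ge2$. Take distinct $a,b\in H$, and let $Z=H\cup\{c\}$, so that (i) holds. The effect $(Z\setminus\{b\})\cap\cl(H_a)$ does not have $b$ as an ancestor, so it is connected by minimality. It contains $a$, and therefore cannot contain $c$.

Now suppose that $H$ is disconnected, so that $|H|\ge3$. We choose $c\in H$ and a bidirected-connected set $P$ with
\[
H\setminus\{c\}\subseteq P\subseteq D(H)\setminus\{c\},
\]
in such a way that two vertices $a,b$ of $H$ lie outside the component of $c$ in $\G_H$. If there are just two components and one is a single vertex, let $c$ be that vertex and $P=H\setminus\{c\}$. Otherwise every component omits at least two vertices of $H$. In this case take a minimal bidirected tree in $D(H)$ containing $H$. Let $c$ be a leaf, which necessarily lies in $H$, and let $P$ be the rest of the tree.

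Put $Z=\barren(P)\cup\{c\}$. Then $H\subseteq Z\subseteq D(H)$ and $Z\setminus\{c\}$ is a head, which gives (i). Every vertex of $Z\setminus H$ is a proper ancestor of $c$. So if $c\in H_a$, then $H_a\subseteq H\setminus\{b\}$. By minimality $H_a$ would then be connected, contrary to the choice of $a$. Finally $c\notin\tail(H_a)$, because $c$ is barren in $Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loose}]
For $i,j,k\in\{0,1,2\}$, let $x^k_{ij}$ be the cell with values $i,j,k$ at $a,b,c$, value 1 on the rest of $Z$, and value 0 elsewhere. For $i,j\in\{1,2\}$, this cell indexes a M\"obius parameter whose head contains $a$ and $b$. Call these twelve parameters \emph{marked}. For $i,j\in\{1,2\}$ define
\[
\alpha_i=\frac{\mu(x^k_{i0})}{\mu(x^k_{00})},\qquad
\beta_j=\frac{\mu(x^k_{0j})}{\mu(x^k_{00})},\qquad
\gamma^k_{ij}=\frac{\mu(x^k_{ij})}{\mu(x^k_{00})}.
\]

We claim that $\alpha_i$ and $\beta_j$ do not depend on $k$. By Lemma \ref{lem:part}(iv), $H_a$ is maximal in $Z\setminus\{b\}$, so it is also maximal in $Z\setminus\{b,c\}$. Neither $a$ nor $b$ lies in the tail of a head contained in $Z$. Hence, by parts (i) and (ii) of that lemma, the factors outside $D(H_a)$ cancel in $\alpha_i$, and the rest involve the cell only through $\cl(H_a)$. This set omits $c$. The same argument applies to $\beta_j$.

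Each of these sixteen ratios is a single parameter whose head meets $\{a,b\}$, times a Laurent monomial in parameters whose heads do not. The sixteen single parameters are distinct. Replacing them by the ratios is therefore an invertible monomial change of coordinates.

Give a parameter with head $H$ the weight $2|H|-|H\cap\{a,b\}|$, reduced by 1 if it is marked. A term $(C,y)$ of $F_V(x)$ has at most one marked factor. Its weight is $2|C|-|C\cap\{a,b\}|$, reduced by 1 if such a factor is present. So $\mu(x)$ has least weight. Another term ties with it exactly when it has a marked factor and $C\setminus O$ is $\{a\}$ or $\{b\}$.

Suppose $C\setminus O=\{b\}$, and the marked factor has head $H$ and index $x^k_{ij}$. Then $x$ agrees with $x^k_{i0}$ on $\cl(H)$. By Lemma \ref{lem:part}(i) and (ii), the ratio of the term to $\mu(x)$ is the same as it is for the cell $x^k_{i0}$, namely $\gamma^k_{ij}/\alpha_i$. Both values of $j$ occur together. The case $C\setminus O=\{a\}$ is symmetric. Thus the initial form of every $F_V(x)$ is $\mu(x)$ times one of
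\[
1,\qquad 1-(\gamma^k_{i1}+\gamma^k_{i2})/\alpha_i,\qquad 1-(\gamma^k_{1j}+\gamma^k_{2j})/\beta_j .
\]
All the non-constant factors arise, at the cells $x^k_{i0}$ and $x^k_{0j}$.

Include the inequalities $q>0$ in the description of $\cR(\G,\X)$. Its initial region is then a product of half-lines with the polyhedral cone
\[
\gamma^k_{ij}>0,\qquad \gamma^k_{i1}+\gamma^k_{i2}<\alpha_i,\qquad \gamma^k_{1j}+\gamma^k_{2j}<\beta_j .
\]
Take the face on which all twelve upper bounds are equalities. It consists of three positive $2\times2$ tables with common row and column sums. Dividing by their common total identifies it with $\Theta\times(0,\infty)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:restrict}}\label{pf:restrict}

Put $\Y_v=\{0\}$ for $v\notin W$, so that $\Y\subseteq\X$. Call a parameter \emph{retained} if the cell indexing it lies in $\Y$. Give retained parameters weight 0, and give any other parameter with head $H$ the weight $(|V|+1)^{|\an(H)|}$. Let $F^0_U$ be $F_U$ with all the other parameters set to zero. We compute the initial form of $F_V(x)$, and then identify the initial region.

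\medskip\noindent\emph{Terms of least weight.}
Fix $x$, and let $E=\{v:x_v\notin\Y_v\}$, which is a subset of $O$. Call $J\subseteq W\setminus O$ \emph{admissible} if $\cl(H)\cap E=\emptyset$ for every $H\in[O\cup J]$ meeting $J$.

Consider a term $(C,y)$, and a vertex $v\in C\setminus O$ lying in $H\in[C]$. By Lemma \ref{lem:part}(i), deleting $v$ from $C$ changes only the factors inside $D(H)$. There are at most $|V|$ new factors, and their heads have fewer ancestors than $H$. So if the factor with head $H$ is not retained, deleting $v$ strictly lowers the weight.

In a term of least weight, therefore, all factors meeting $J=C\setminus O$ are retained. Equivalently, $J$ is admissible and $y_J\in\Y_J$. Conversely, take a term with this property. By Lemma \ref{lem:part}(ii), all its factors inside $D(H)$ are retained, both before and after $v$ is deleted. So the deletion preserves the weight and the property. It follows that subsets of admissible sets are admissible, and that all such terms have the weight of $\mu(x)$. They are exactly the terms of least weight.

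\medskip\noindent\emph{There is a largest admissible set.}
It suffices to rule out a minimal inadmissible set $J\subseteq W\setminus O$ with $|J|\ge2$. Among the heads $H\in[O\cup J]$ which meet $J$ and have $\cl(H)\cap E\ne\emptyset$, choose one with $\an(H)$ maximal. Suppose some $v\in J$ lies in a different head $H'$. Then $H\not\subseteq D(H')$, by Lemma \ref{lem:part}(ii) and the choice of $H$. By Lemma \ref{lem:part}(i), $H$ survives the deletion of $v$, contrary to the minimality of $J$. Thus $J\subseteq H$.

Pick $c\in\cl(H)\cap E$. By tightness, $H\cup\{c\}$ is connected. It therefore contains a path from $c$ to some $a\in J$ whose other vertices all lie in $O$. Every edge of this path is bidirected, except that the first may be directed out of $c$. Let $P$ be the set of its vertices, with $c$ omitted in this exceptional case. Then $P$ is a bidirected-connected subset of $C'=(O\cup\{a\})\cap D(H)$, and $a$ is barren in $C'$.

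Let $K$ be the head of $[O\cup\{a\}]$ containing $a$. Lemma \ref{lem:part}(i) gives $K\in[C']$, and part (iv) gives $\barren(P)\preceq K$. Hence $P\subseteq D(K)$, and $c\in\cl(K)$. So $\{a\}$ is inadmissible, which is a contradiction.

\medskip\noindent\emph{The initial form.}
Let $J^*$ be the largest admissible set. Let $D_1,\dots,D_r$ be the maximal sets of the form $D(H)$, where $H\in[O\cup J^*]$ meets $J^*$. They are disjoint by Lemma \ref{lem:part}(iii); call their union $B$. Repeated use of part (i) gives
\[
[C]=[O\setminus B]\cup\bigcup_i[C\cap D_i]\qquad\text{whenever }C\setminus B=O\setminus B .
\]
By part (ii), the set $(W\cap B)\setminus O$ is then admissible, so it equals $J^*$. The initial form of $F_V(x)$ is therefore
\begin{equation}\label{eq:initial}
\prod_{H\in[O\setminus B]}q_H(x_H\mid x_T)\ \prod_{i=1}^rF^0_{D_i}(x),
\end{equation}
and on each $D_i\cup\pa(D_i)$ the cell $x$ agrees with a cell of $\Y$. When $x\in\Y$, the initial form is simply $F^0_V(x)$.

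\medskip\noindent\emph{The initial region.}
Let $\pi$ belong to the model of $\G_W$ on $\Y$, and set the variables outside $W$ to zero. This distribution obeys the global Markov property for $\G$, since m-separations persist in induced subgraphs. Independently for each $v$, recode a zero as each level of $\X_v\setminus\Y_v$ with small probability $\epsilon$. The original value is a function of the new one, so the Markov property is preserved, and the new distribution is positive.

Apply Proposition \ref{prop:mob} and let $\epsilon\to0$. The retained parameters tend to positive conditional probabilities of $\pi$, which we denote by $\phi(\pi)$. For $x\in\Y$, the other parameters appearing in $F_U(x)$ tend to zero. Hence, at $q=\phi(\pi)$,
\begin{equation}\label{eq:limit}
\pi_U(x_U)=F^0_U(x)=\prod_DF^0_D(x)\qquad\text{for $U$ ancestral and }x\in\Y .
\end{equation}
Take $U=\an(H)$ and use induction on $|U|$. This shows that $F^0_{D(H)}(x)>0$ at $\phi(\pi)$, for every head $H$ and every $x\in\Y$.

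Taking $U=V$ in \eqref{eq:limit} shows that the rational map $\phi$ has a polynomial left inverse. By the hypothesis on effects, the number of retained parameters equals the dimension of $\cR(\G_W,\Y)$. They are therefore coordinates for this region, and in these coordinates it is $\{F^0_V(x)>0:x\in\Y\}$. We have just seen that the retained parameters and all the factors $F^0_{D_i}(x)$ in \eqref{eq:initial} are positive on it. Including $q>0$ among the inequalities as before, we conclude that the initial region of $\cR(\G,\X)$ is the product of $\cR(\G_W,\Y)$ with half-lines. \qed

\subsection{Proof of Lemma \ref{lem:four}}\label{pf:four}

\noindent\emph{Model (A).}
The distribution of $(X_1,X_4)$ contributes a simplex or a product of simplices, which we discard. What remains is the polytope of six $2\times2$ tables, indexed by $s\in\{0,1,2\}$ and $t\in\{0,1\}$, with margins $\alpha_s$ and $\beta_t$. Take the face on which the three tables with $t=0$ are diagonal. There $\alpha_0=\alpha_1=\alpha_2=\beta_0$, and the three tables with $t=1$ are arbitrary tables with common margins. This face is $\Theta$.

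\medskip\noindent\emph{Model (B).}
Discard $P(X_1=1)$. Let $m_s$ and $n_s$ be the means of $(-1)^{X_2}$ and $(-1)^{X_4}$ given $X_1=s$, and put
\[
e_{sij}=P(X_3\not\equiv i+j \bmod 2\mid X_1=s,X_2=i,X_4=j).
\]
These satisfy $|m_s|,|n_s|<1$ and $0<e_{sij}<1$. The only other constraint is that
\[
\sum_{i,j}(-1)^{i+j}(1-2e_{sij})\,\frac{1+(-1)^im_s}{2}\cdot\frac{1+(-1)^jn_s}{2}
\]
is the same for $s=0$ and $s=1$. This equation is affine in $n_1$, and reduces to $m_0n_0=m_1n_1$ at $e=0$. Eliminate $n_1$, and take the facets $e_{sij}=0$ in turn. The result is $\Sigma_1$.

\medskip
For the last two models we use the auxiliary region
\[
\Sigma_3=\{(a_0,a_1,b_0,b_1,\delta,\delta')\in(0,\infty)^6:\ \delta-\delta'=(a_1-a_0)(b_1-b_0)\}.
\]
Put $A=a_0+a_1$ and $B=b_0+b_1$. The coordinates
\[
m=\frac{a_1-a_0}{A},\qquad n=\frac{b_1-b_0}{B},\qquad r=\frac{AB}{AB+\delta},\qquad A,\qquad B
\]
identify $\Sigma_3$ with $\Sigma_2\times(0,\infty)^2$. So it suffices to find $\Sigma_3$ as a face.

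\medskip\noindent\emph{Model (C).}
Arrange the probabilities in a $4\times4$ table, with rows indexed by $(x_1,x_3)$ and columns by $(x_2,x_4)$. As coordinates take the four probabilities $\theta_v=P(X_v=1)$, and the nine cells outside row $00$ and column $00$. Let $(y_{ij})$ be the block with rows and columns in $\{10,01\}$, and let its row sums be $r_1,r_2$ and its column sums $c_1,c_2$. Let $h$ be the cell $(11,11)$.

Give weight 1 to the $\theta_v$ and $y_{ij}$, weight 2 to $h$, and weight 3 to the other four coordinates. Apart from four half-lines, the initial region is
\begin{gather*}
y_{ij}>0,\qquad \theta_1>r_1,\quad\theta_3>r_2,\quad\theta_2>c_1,\quad\theta_4>c_2,\\
0<h<\min(\theta_1\theta_3,\theta_2\theta_4).
\end{gather*}
Pass to the facets on which the four lower bounds for the $\theta_v$ are equalities. Put $\delta=r_1r_2-h$ and $\delta'=c_1c_2-h$, so that
\[
\delta-\delta'=(y_{12}-y_{21})(y_{22}-y_{11}).
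\]
In the coordinates $(y,\delta)$, give weight 1 to $y_{12},y_{21},\delta$, and weight 0 to $y_{11},y_{22}$. The initial form of $h$ is $y_{11}y_{22}$, so the inequality $h>0$ becomes redundant. This leaves $\Sigma_3$.

\medskip\noindent\emph{The model of $\G_1$.}
Discard $P(X_1=1)$, and put
\begin{gather*}
a_s=P(X_2=1\mid X_1=s),\qquad b_i=P(X_4=1\mid X_2=i),\\
\delta_{sij}=P(X_2=i,\ X_4=j,\ X_3\ne j\mid X_1=s).
\end{gather*}
These satisfy $0<a_s,b_i<1$ and $0<\delta_{sij}<P(X_2=i,X_4=j\mid X_1=s)$. The independence $X_1\indep X_3$ is the single equation
\[
(a_1-a_0)(b_1-b_0)=\sum_i(\delta_{0i0}-\delta_{0i1}-\delta_{1i0}+\delta_{1i1}).
\]
Eliminate $\delta'=\delta_{100}$, keep $\delta=\delta_{000}$, and take the facets at which the other six $\delta_{sij}$ vanish. Now give weight 1 to the $a_s$ and $b_i$, and weight 2 to $\delta$. All the upper bounds become redundant, and the initial region is $\Sigma_3$. \qed

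\end{document}
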